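# THE BASIC LP RELAXATION OF A FINITE CONSTRAINT LANGUAGE IS STRONGLY UNIVERSAL, WEAKLY UNIVERSAL, OR HAS BOUNDED DENOMINATORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Průša and Werner reduced linear programming (LP) in nearly linear time to the LP relaxations of several NP-hard problems. A strong reduction encodes the input in the feasible set of the relaxation, and a weak one encodes it in the optimal set. We ask which combinations of hard and soft constraints admit which kind of reduction. We answer this for the basic LP relaxation of every finite language of cost functions on a finite domain, infinite costs included. There are three cases: the feasible sets are universal; only the optimal sets are universal; or every feasible instance has an optimal solution whose denominators divide a constant depending only on the language. Universality implies that every nonempty rational polytope in standard form is, up to scale, the image of such a set under a sparse linear map, and that the instance can be built in nearly linear time from a sparse encoding. The cases are separated by the existence of a majority operation with possibly negative probabilities, which can be tested in time polynomial in the tables of the language. It follows that worst-case denominators are either bounded or exponential. It also follows that feasibility of the relaxation is either as hard as any linear program or decidable by constraint propagation in quadratic time.

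**Key words.** linear programming relaxation, valued constraint satisfaction, universality, LP-completeness, fractionality, majority operation

**AMS subject classifications.** 08A70, 52B12, 68Q17, 90C05, 90C27

## 1. Introduction

Many combinatorial problems consist in labeling variables subject to constraints from a fixed finite list, called a language. Hard constraints forbid some tuples of labels, and soft constraints assign costs to them. Each such problem has a basic LP relaxation, with one probability distribution per variable and one per constraint. Examples are the usual relaxations of vertex cover, set cover and exact cover with bounded frequency, and maximum 3-satisfiability.

These relaxations differ greatly. That of vertex cover is half-integral [16]. In contrast, Průša and Werner [19] showed that a number of them can express any linear program. For exact cover they do so with the feasible set (a *strong* reduction), and for set cover with the optimal set (a *weak* reduction). Each reduction in [19] is designed for its own problem, and the differences are discussed informally in [19, sections 7.2 and 7.3].

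We ask what property of the constraints decides between a strong reduction, a weak reduction, and neither, and whether anything lies between bounded denominators and universality. For instance, could some hard constraints force the values $2^{-k}$ without being able to add two variables? For every finite language on a finite domain, we show the following.

1. After a canonical simplification of the labels, one of two things happens. If the language has no *signed majority*, it admits a weak reduction. If it has one, all feasible instances have optimal solutions with a common bounded denominator. A signed majority is an affine, not necessarily convex, combination of optimality-preserving operations that satisfies the majority identities.

2. A strong reduction exists iff the hard constraints alone, simplified in the same way, have no signed majority. Otherwise feasibility of the relaxation can be decided by constraint propagation in quadratic time.

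3. The case to which a language belongs can be determined in polynomial time from its tables.

Our reductions recover each input variable as a fixed linear combination of boundedly many variables of the relaxation. This is slightly more general than the coordinate projections of [19].

We first represent the optimality-preserving operations as the optimal solutions of one instance (section 3). Without a signed majority, a trace argument turns that instance into a gadget for the equation $y_1+y_2+y_3=1$ (section 4). With one, we construct a polynomial map that preserves all optimal sets and has finitely many fixed points, and we apply Brouwer's theorem (section 5).

The closest earlier results prove hardness for particular problems [7, 17, 18, 19] or give sufficient conditions for half-integrality [9, 12]. Bounded fractionality has been characterized for maximum multiflows [8]. For general languages, it is known when the basic relaxation has no integrality gap [13]. We know of no published classification of languages by universality or by denominators. Several of our tools are adapted from the algebraic theory of constraints. The test instance is an LP version of the indicator problem [10] and its weighted form [6]. The gluing in section 4.2 is the standard one from [2]. The action of operations on product distributions was studied in [15]. Lemma 5.1 is a linear analogue of the classical facts that a majority operation gives distributive congruences and binary decomposability [1, 11].

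## 2. Overview

This section fixes the setting, states the intermediate theorems, and derives the main results from them.

### 2.1. Assumptions

A *language* $\Gamma$ on a finite set $D$ of labels is a finite family of functions $f\colon D^r\to\mathbb Q\cup\{\infty\}$, each with nonempty $\operatorname{dom}f=\{a\mid f(a)<\infty\}$. It is *crisp* if all finite values are $0$, and then we identify its functions with relations. Replacing all finite values by $0$ gives the crisp language $\operatorname{Feas}\Gamma$.

For a finite set $B$, let $\mathbb A(B)=\{p\in\mathbb R^B\mid\sum_b p(b)=1\}$, and let $\Delta(B)$ be its nonnegative part. We identify elements of $B$ with unit vectors. Thus a relation $R\subseteq D^r$ has hulls $\operatorname{conv}R$ and $\operatorname{aff}R$ in $\mathbb A(D)^r$.

An *instance* $J$ has a finite set $V$ of variables and a list of constraints $c$. Each has a function $f_c\in\Gamma$, a scope $s_c\in V^{r_c}$, and a rational weight $w_c\ge0$. The *basic LP relaxation* of $J$ is

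$$
\begin{aligned}
\min\quad&\sum_c w_c\sum_{a\in\operatorname{dom}f_c}f_c(a)\,\mu_c(a)\\
\text{subject to}\quad&\sum_{a\mid a_i=d}\mu_c(a)=x_{s_c(i)}(d)\quad\text{for all }c,i,d,\\
&x_v\in\Delta(D),\qquad \mu_c\in\Delta(\operatorname{dom}f_c).
\end{aligned}\tag{1}
$$

Scopes may repeat variables, and a constraint of weight $0$ still forbids the tuples outside $\operatorname{dom}f_c$. Feasibility and optimality always refer to (1). We write $\operatorname{Opt}(J)$ for the polytope of those $x$ that extend to an optimal solution $(x,\mu)$.

The language is fixed unless stated otherwise. Running times refer to the RAM model with the sparse encoding of [19, section 2.1].

### 2.2. Weak and strong reductions

We reduce from systems

$$
\sum_{i\in s}y_i=1\quad(s\in S),\qquad y_i\ge0\quad(i\in I),\tag{2}
$$

where $|s|\in\{1,3\}$ and every variable occurs in some three-variable equation.

**THEOREM 2.1** ([19, Theorems 2.1, 2.2, 2.4, 6.1 and the end of section 3]). *The LP problem reduces in linear time to solving a rational system $Ax=b$, $x\ge0$. From such a system with solution set $P_0$, one can construct in nearly linear time a system (2) whose solution set, after a coordinate projection and a scaling, lies in $P_0$ and contains all its vertices. Feasibility of (2) is P-complete under log-space reductions.*

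A *local map* is a linear map in which each output coordinate is a sum of boundedly many terms with coefficients from a finite set of rationals. The bound and the set depend only on $\Gamma$.

Consider a linear-time algorithm that turns a system (2) with solution set $P$ into an instance with feasible set $Q$ and a local map $\lambda$.

- $\Gamma$ is *strongly universal* if some such algorithm achieves $P=\lambda(Q)$.
- $\Gamma$ is *weakly universal* if some such algorithm also outputs a lower bound $\theta$ on the objective over $Q$, and $P$ is the image under $\lambda$ of the points of $Q$ with objective value $\theta$.
- $\Gamma$ has *bounded denominators* if there is $N$ such that every feasible instance has an optimal solution with all coordinates in $\frac1N\mathbb Z$.

Strong universality implies weak universality, by setting all weights to zero.

### 2.3. Operations

An $n$-ary *operation* is a map $F\colon D^n\to\mathbb A(D)$. It is *stochastic* if its values lie in $\Delta(D)$. We extend it multilinearly,

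$$
F(p_1,\dots,p_n)=\sum_{a\in D^n}p_1(a_1)\cdots p_n(a_n)\,F(a),
$$

and apply it to tuples coordinatewise. The *projections* are $\pi_j(a)=a_j$. The *composition* $F(H_1,\dots,H_n)$ of $F$ with $k$-ary operations $H_j$ is the operation sending $a\in D^k$ to $F(H_1(a),\dots,H_n(a))$. Compositions with projections are called *minors*.

Let $M_n$ be the set of stochastic $n$-ary operations $F$ such that, for every instance $J$,

$$
x^1,\dots,x^n\in\operatorname{Opt}(J)\implies F(x^1,\dots,x^n)\in\operatorname{Opt}(J).
$$

If $\Gamma$ is crisp, this just says that $F$ maps $R^n$ into $\operatorname{conv}R$ for every $R\in\Gamma$.

**THEOREM 2.2.** *For every $n$ there is an instance $T_n$ with variable set $D^n$ such that $\operatorname{Opt}(T_n)=M_n$. Hence the sets $M_n$ are rational polytopes that contain the projections and are closed under composition.*

*Proof.* See section 3.1. ∎

Call $\Gamma$ *reduced* if $M_1$ contains only the identity. This holds, for example, if $\Gamma$ contains all one-element unary relations. In a reduced language every $F\in M_n$ is idempotent, that is, $F(a,\dots,a)=a$ for $a\in D$.

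In general, let $C_1,\dots,C_k$ be the minimal nonempty sets $C\subseteq D$ that every member of $M_1$ maps into $\Delta(C)$. They are pairwise disjoint. The *condensation* $\Gamma^\circ$ has labels $1,\dots,k$ and functions

$$
f^\circ(j_1,\dots,j_r)=\min\{f(a)\mid a\in C_{j_1}\times\dots\times C_{j_r}\},\qquad f\in\Gamma.
$$

Replacing each $f$ by $f^\circ$ turns an instance $J$ into an instance $J^\circ$.

**THEOREM 2.3.** *The language $\Gamma^\circ$ is reduced. The instances $J$ and $J^\circ$ have the same optimal value, or are both infeasible. There are rational linear maps $\sigma,\tau$, depending only on $\Gamma$ and applied to each $x_v$ separately, such that*

$$
\sigma(\operatorname{Opt}(J^\circ))\subseteq\operatorname{Opt}(J),\qquad\tau(\operatorname{Opt}(J))=\operatorname{Opt}(J^\circ).
$$

*Proof.* See section 3.2. ∎

### 2.4. The two alternatives

A *signed majority* of a language is an operation $m\in\operatorname{aff}M_3$ such that

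$$
m(a,b,b)=m(b,a,b)=m(b,b,a)=b\qquad\text{for all }a,b\in D.\tag{3}
$$

Its values on three distinct labels may have negative entries. Even when they do not, $m$ need not belong to $M_3$.

**THEOREM 2.4.** *A reduced language without a signed majority is weakly universal. The constructed instance has $O(|S|)$ variables and constraints and can also be produced in logarithmic space. For a crisp language, $\theta=0$.*

*Proof.* See section 4. ∎

**THEOREM 2.5.** *If a reduced language has a signed majority, there is a finite set $\Sigma\subseteq\Delta(D)$ such that every feasible instance has an optimal solution with $x_v\in\Sigma$ for all $v$.*

*Proof.* See section 5. ∎

### 2.5. Main results

**THEOREM 2.6.** *Every finite language $\Gamma$ on a finite domain falls into exactly one of the following cases.*

1. *$(\operatorname{Feas}\Gamma)^\circ$ has no signed majority. Then $\Gamma$ is strongly universal.*
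2. *$(\operatorname{Feas}\Gamma)^\circ$ has a signed majority and $\Gamma^\circ$ has none. Then $\Gamma$ is weakly but not strongly universal.*
3. *$\Gamma^\circ$ has a signed majority. Then $\Gamma$ has bounded denominators and is not universal in either sense.*

*Given the full tables of the functions in $\Gamma$, the case can be determined in polynomial time.*

*Proof.* If $\Gamma^\circ$ has no signed majority, then $\Gamma$ is weakly universal by Theorems 2.4 and 2.3, since $\tau$ is local.

Suppose $\Gamma^\circ$ has one. By Theorems 2.5 and 2.3, every feasible instance has an optimal solution with all $x_v$ in the finite set $\sigma(\Sigma)$. For each function and each feasible tuple of marginals from this set, fix a cheapest distribution $\mu$. We obtain a finite set $C\subseteq\mathbb R_{\ge0}$ such that every feasible instance has an optimal solution $z$ with all coordinates in $C$.

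Choose a basis, containing $1$, of the $\mathbb Q$-span of $C\cup\{1\}$. Fix $1$ and send the other basis elements to sufficiently close rationals. This defines a $\mathbb Q$-linear map $\varphi$ into $\mathbb Q$ that is nonnegative on $C$. Applied coordinatewise to $z$, it preserves the equations of (1) and the optimal value, because these are rational. So $\varphi(z)$ is optimal, and we take $N$ to be a common denominator of $\varphi(C)$.

Repeated halving, as in [19, (10)], gives a feasible system (2) with $O(k)$ equations that forces some variable to be $2^{-k}$. A local map cannot produce this value from a point with bounded denominators when $k$ is large. Hence bounded denominators exclude universality.

Now apply these conclusions to $\operatorname{Feas}\Gamma$, whose optimal sets are the feasible sets of $\Gamma$. If its condensation has no signed majority, then $\Gamma$ is strongly universal, which excludes case 3. Otherwise every nonempty feasible set contains a point with bounded denominators, so $\Gamma$ is not strongly universal.

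The claim about polynomial time is proved in section 3.2. ∎

**COROLLARY 2.7.** *In cases 1 and 2, the LP problem reduces in nearly linear time to the relaxation, and the threshold problem for the relaxation is P-complete. Every nonempty rational polytope in standard form is, up to scale, the image of an optimal set under a local map. In case 1, feasible sets and feasibility can replace optimal sets and the threshold problem.*

*Proof.* Compose with Theorem 2.1. A convex subset of a polytope that contains all its vertices is the whole polytope. ∎

**COROLLARY 2.8.** *Consider the least common denominator of an optimal solution, minimized over optimal solutions. Its maximum over feasible instances with at most $n$ variables and constraints is $O(1)$ in case 3 and $2^{\Theta(n)}$ otherwise.*

*Proof.* For the lower bound, apply Theorems 2.4 and 2.3 to the halving systems. For the upper bound, (1) has $O(n)$ equations, each with $O(1)$ nonzero coefficients $\pm1$. By Hadamard's inequality its basis determinants are $2^{O(n)}$. ∎

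**COROLLARY 2.9.** *In cases 2 and 3, feasibility of the relaxation of an instance with $n$ variables and constraints can be decided in $O(n^2)$ steps by singleton arc consistency.*

*Proof.* Let $N$ bound the denominators of $\operatorname{Feas}\Gamma$. Let $\mathbf B$ be the finite relational structure on $B=\Delta(D)\cap\frac1N\mathbb Z^D$ with relations $B^r\cap\operatorname{conv}\operatorname{dom}f$. An instance is feasible iff it has a solution as a constraint satisfaction problem over $\mathbf B$.

For any $k$, the existence of a symmetric $k$-ary polymorphism of $\mathbf B$ is such a problem, with the $k$-multisets over $B$ as variables. Its relaxation is feasible, by assigning to each multiset its average. So $\mathbf B$ has symmetric polymorphisms of all arities. Every such finite structure has bounded width [3], and every problem of bounded width is decided by singleton arc consistency [14]. The latter needs one incremental linear-time propagation for each variable–value pair [4]. ∎

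## 3. Reduction to an intermediate form

Here we prove Theorems 2.2 and 2.3.

### 3.1. Test instances

The instance $T_n$ has variable set $D^n$. It has one constraint for every $c=(f,a^1,\dots,a^n)$ with $f\in\Gamma$ and $a^j\in\operatorname{dom}f$. This constraint has function $f$ and scope $s_c(i)=(a^1_i,\dots,a^n_i)$. The weights will be chosen below.

The feasible set $Q$ consists of pairs $z=(F,\mu)$ in which $F$ is a stochastic operation. Each projection $\pi_j$ gives a point of $Q$, with $\mu_c=a^j$.

Let $y^j=(x^j,\nu^j)$, $j=1,\dots,n$, be feasible solutions of any instance $J$. For $z=(F,\mu)\in Q$, define a feasible solution $z[y^1,\dots,y^n]$ of $J$ as follows. A variable $v$ gets the distribution $F(x^1_v,\dots,x^n_v)$, and a constraint $k$ with function $f$ gets

$$
\sum_{a^1,\dots,a^n\in\operatorname{dom}f}\nu^1_k(a^1)\cdots\nu^n_k(a^n)\,\mu_{(f,a^1,\dots,a^n)}.\tag{4}
$$

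This solution depends affinely on $z$.

Put $\operatorname{cost}_c(z)=\sum_a f(a)\mu_c(a)$ and $\beta_c=\frac1n\sum_jf(a^j)$, and let

$$
Q^+=\{z\in Q\mid\operatorname{cost}_c(z)\le\beta_c\text{ for all }c\}.
$$

This polytope contains the average of the projections. Fix a rational point $z^+=(F^+,\mu^+)\in Q^+$ of maximal support.

**LEMMA 3.1.** *The weights of $T_n$ can be chosen so that its optimal solutions are exactly the points of $Q$ whose support lies in that of $z^+$. These include the projections. If $z$ is such a point and $y^1,\dots,y^n$ are optimal for $J$, then $z[y^1,\dots,y^n]$ is optimal for $J$.*

*Proof.* Let $\zeta(z)$ be the sum of the coordinates outside the support of $z^+$. Its maximum over $Q^+$ is $0$. By LP duality, there are rational $w_c\ge0$ such that

$$
\zeta(z)\le\sum_cw_c\bigl(\operatorname{cost}_c(z)-\beta_c\bigr)\qquad\text{for all }z\in Q.
$$

With these weights, all points of $Q^+$ are optimal and all optimal points have $\zeta=0$. The optimal set is a face of $Q$ containing $z^+$, so it equals $\{z\in Q\mid\zeta(z)=0\}$. It contains the average of the projections, and hence each of them.

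By (4) and the definition of $Q^+$, the cost of $z^+[y^1,\dots,y^n]$ is at most the average cost of the $y^j$. So this solution is optimal. If $\zeta(z)=0$, then $z^+=\varepsilon z+(1-\varepsilon)z'$ for some $z'\in Q$ and $0<\varepsilon<1$. An optimal solution is therefore a proper convex combination of $z[y^1,\dots,y^n]$ and another feasible solution, and both must be optimal. ∎

The lemma gives $\operatorname{Opt}(T_n)\subseteq M_n$. Conversely, if $F\in M_n$, then $F=F(\pi_1,\dots,\pi_n)\in\operatorname{Opt}(T_n)$. Closure under composition holds because members of $M_n$ preserve $\operatorname{Opt}(T_k)=M_k$. This proves Theorem 2.2.

For section 5, put $B_a=\operatorname{supp}F^+(a)$ for $a\in D^n$, and put $R_c=\operatorname{supp}\mu_c^+$.

**LEMMA 3.2.**

(a) *$B_a$ contains the entries of $a$ and depends only on the set of these entries, not on $n$. For $c=(f,a^1,\dots,a^n)$, the relation $R_c$ contains $a^1,\dots,a^n$, and its $i$th projection is $B_{s_c(i)}$.*

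(b) *Every $G\in\operatorname{aff}M_3$ maps $B_a^3$ into $\mathbb A(B_a)$ and $R_c^3$ into $\operatorname{aff}R_c$.*

(c) *An $n$-ary operation $F$ belongs to $\operatorname{aff}M_n$ if $F(a)\in\mathbb A(B_a)$ for all $a$ and $(F(s_c(i)))_i\in\operatorname{aff}R_c$ for all $c$.*

*Proof.* (a) The containments hold because the projections are optimal, and the last claim follows from the marginal equations. The set $B_a$ is the union of the supports of $F(a)$ over $F\in M_n$. If $a'$ has the same set of entries as $a$, then $F(a)=F'(a')$ for a minor $F'$ of $F$, and vice versa.

(b) It suffices to consider $G\in M_3$. Extend $G$ to an optimal solution $z$ of $T_3$. Then $z[z^+,z^+,z^+]$ is optimal for $T_n$, so its support lies in that of $z^+$. In (4), every triple from $R_c$ has a positive coefficient. Hence $G$ maps it into $\operatorname{conv}R_c$. The argument for $B_a$ is the same.

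(c) Choose $\mu_c\in\mathbb A(R_c)$ with the marginals prescribed by $F$. For small $\varepsilon>0$, the point $(1-\varepsilon)z^++\varepsilon(F,\mu)$ is nonnegative, and hence optimal by Lemma 3.1. ∎

### 3.2. Condensation

Let $\hat f(p_1,\dots,p_r)$ be the least expected value of $f$ under a distribution on $\operatorname{dom}f$ with marginals $p_i$, or $\infty$ if there is none. This function is convex, and it is continuous on $\operatorname{conv}\operatorname{dom}f$.

*Proof of Theorem 2.3.* Take $n=1$ and view $F^+$ as a Markov chain on $D$. Its support contains that of every member of $M_1$, so its recurrent classes are $C_1,\dots,C_k$. Let $\sigma(j)$ be the stationary distribution on $C_j$, and let $\tau(a)$ be the vector of absorption probabilities from $a$. Both maps are rational, $\tau\sigma$ is the identity, and $e=\sigma\tau$ is the Cesàro limit of the powers of $F^+$.

Since $z^+\in Q^+$, we have $\hat f(F^+(a))\le f(a)$ for every tuple $a$. By convexity and continuity, $\hat f(ex)\le\hat f(x)$ for every tuple $x$ of distributions. We claim that

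$$
\hat f(\sigma y)\le\widehat{f^\circ}(y),\qquad\widehat{f^\circ}(\tau x)\le\hat f(x).\tag{5}
$$

For the first inequality, let $a$ attain the minimum defining $f^\circ(j)$ for a tuple $j$ of classes. Then $\sigma j=ea$, so $\hat f(\sigma j)\le f^\circ(j)$, and convexity gives the general case. For the second, take a cheapest distribution with marginals $ex$. It uses only recurrent labels. Replacing labels by their classes gives marginals $\tau x$ and does not increase the cost.

By (5), the optimal values agree, and $\sigma$ and $\tau$ send optimal solutions to optimal solutions. Since $\tau\sigma$ is the identity, $\tau$ maps onto $\operatorname{Opt}(J^\circ)$.

Finally, if $G\in M_1(\Gamma^\circ)$, then $\sigma G\tau\in M_1(\Gamma)$. This operation maps each $C_j$ into $\Delta(C_j)$, so $G$ is the identity. ∎

For $n\le3$, the description of $Q^+$ has size polynomial in the tables of the language. The support of $z^+$ is found by solving one linear program per coordinate. For $n=1$, this yields $\Gamma^\circ$. For $n=3$ and the language $\Gamma^\circ$, it yields linear equations that project onto $\operatorname{aff}M_3$, and it remains to test their consistency with (3). The same procedure applies to $\operatorname{Feas}\Gamma$. This completes the algorithmic part of Theorem 2.6.

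## 4. Reductions to LP relaxations

In this section $\Gamma$ is reduced and has no signed majority. For a ternary operation $F$, define the binary minors

$$
F^{(1)}(a,b)=F(a,b,b),\qquad F^{(2)}(a,b)=F(b,a,b),\qquad F^{(3)}(a,b)=F(b,b,a).
$$

### 4.1. Reading a number from an operation

**THEOREM 4.1.** *There is a rational affine function $t\colon M_2\to[0,1]$ with $t(\pi_1)=1$, $t(\pi_2)=0$, and*

$$
t(F^{(1)})+t(F^{(2)})+t(F^{(3)})=1\qquad\text{for all }F\in M_3.\tag{6}
$$

*Proof.* We first obtain such functions without the sign condition, and then get nonnegativity from a trace.

*Step 1: signed functions.* Let $\mathcal U$ be the vector space of affine functions $u$ on $\operatorname{aff}M_2$ such that $u(\pi_2)=0$ and $\sum_iu(F^{(i)})=u(\pi_1)$ for all $F\in M_3$. It is defined by rational equations.

The operations $\frac13\sum_iF^{(i)}$ with $F\in\operatorname{aff}M_3$ form an affine subspace. It does not contain $\pi_2$, since otherwise averaging $F$ over the permutations of its arguments would give a signed majority. Some affine function $u$ therefore vanishes at $\pi_2$ and equals $\frac13$ on this subspace. The subspace contains $\frac13\pi_1+\frac23\pi_2$, so $u(\pi_1)=1$ and $u\in\mathcal U$.

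For $F\in M_n$ and $X\subseteq\{1,\dots,n\}$, let $F_X(a,b)$ be the value of $F$ with $a$ at the positions in $X$ and $b$ elsewhere. Let $X,Y,Z$ partition the positions. Apply the defining equation of $\mathcal U$ to the ternary minors given by $(X,Y,Z)$ and by $(X\cup Y,\emptyset,Z)$. Since $F_\emptyset=\pi_2$ by idempotence, we obtain

$$
u(F_{X\cup Y})=u(F_X)+u(F_Y)\qquad\text{for all }u\in\mathcal U.\tag{7}
$$

*Step 2: a linear action.* Let $[H]\in\mathcal U^*$ denote evaluation at $H\in M_2$. Then $[\pi_2]=0$ and $[\pi_1]\ne0$. The polytope $K=\{[H]\mid H\in M_2\}$ contains $0$ and spans $\mathcal U^*$.

For $G\in M_2$ and $u\in\mathcal U$, the function $H\mapsto u(G(H,\pi_2))$ again belongs to $\mathcal U$. Indeed, it vanishes at $\pi_2$. For $F\in M_3$, applying (7) to the first three arguments of $G(F(a_1,a_2,a_3),b)$ gives

$$
\sum_iu(G(F^{(i)},\pi_2))=u(G),
$$

and the right side is the value of this function at $\pi_1$. Hence there is a linear map $L_G$ on $\mathcal U^*$ with $L_G[H]=[G(H,\pi_2)]$. It depends affinely on $G$, with $L_{\pi_1}=\mathrm{id}$ and $L_{\pi_2}=0$.

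Now let $F\in M_3$ and $H_1,H_2,H_3\in M_2$. Applying (7) to the first three arguments of $F(H_1(a_1,b),H_2(a_2,b),H_3(a_3,b))$ gives

$$
[F(H_1,H_2,H_3)]=\sum_iL_{F^{(i)}}[H_i].\tag{8}
$$

The left side lies in $K$. So, in the norm with unit ball $K-K$,

$$
\Bigl\|\sum_i\varepsilon_iL_{F^{(i)}}\Bigr\|\le1\qquad\text{for all signs }\varepsilon_i=\pm1.\tag{9}
$$

*Step 3: the trace.* Write $\Lambda(F)=\sum_iL_{F^{(i)}}$, and choose a rational $F_0$ in the relative interior of $M_3$. By (9), the powers of $\Lambda(F_0)$ have a Cesàro limit $\Pi$ of norm at most $1$. It is the projection onto the kernel of $\Lambda(F_0)-\mathrm{id}$ along its range, so it is rational. By (8), $\Lambda(F_0)$ fixes $[\pi_1]$, so $\Pi$ has rank $k\ge1$. Define

$$
t(G)=\frac1k\operatorname{tr}(\Pi L_G).
$$

A map of norm at most $1$ and rank at most $k$ has trace at most $k$. Thus (9) gives $\sum_i|t(F^{(i)})|\le1$ for all $F\in M_3$. The affine function $\sum_it(F^{(i)})$ is therefore at most $1$ on $M_3$. It equals $1$ at the relative interior point $F_0$, so it is constantly $1$. This proves (6), and it forces every $t(F^{(i)})$ into $[0,1]$. Every member of $M_2$ has the form $F^{(1)}$, so the proof is complete. ∎

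### 4.2. The reduction

*Proof of Theorem 2.4.* Given (2), take one copy of $T_3$ for each three-variable equation $s=\{i_1,i_2,i_3\}$. Create a variable $\langle a\rangle$ for each $a\in D$, and variables $\langle i,a,b\rangle$ for $i\in I$ and $a\ne b$. If $\{i\}\in S$, let $\langle i,a,b\rangle$ denote $\langle a\rangle$ instead. In the copy for $s$, substitute

$$
(a,a,a)\mapsto\langle a\rangle,\quad(a,b,b)\mapsto\langle i_1,a,b\rangle,\quad(b,a,b)\mapsto\langle i_2,a,b\rangle,\quad(b,b,a)\mapsto\langle i_3,a,b\rangle.
$$

The other variables of the copy remain private. Let $\theta$ be the number of copies times the optimal value of $T_3$. The construction takes linear time, and it can also be done in logarithmic space.

A feasible solution gives an operation $F_s$ for each copy. It also gives a binary operation $G_i$ for each $i\in I$, read from the variables $\langle i,a,b\rangle$ and $\langle a\rangle$. They satisfy $F_s^{(j)}=G_{i_j}$. The objective value is at least $\theta$, and equality implies $F_s\in M_3$ for all $s$.

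In that case every $G_i$ lies in $M_2$, and we put $y_i=t(G_i)\ge0$. The three-variable equations hold by (6). If $\{i\}\in S$, then $G_i(a,b)=G_i(a,a)=a$, so $y_i=t(\pi_1)=1$. Thus $y$ solves (2). The map to $y$ is local, since a constant term of $t$ can be absorbed using $\sum_dx_v(d)=1$.

Conversely, let $y$ solve (2), and put $F_s=y_{i_1}\pi_1+y_{i_2}\pi_2+y_{i_3}\pi_3\in M_3$. These operations agree on shared variables, with $G_i=y_i\pi_1+(1-y_i)\pi_2$. They extend to a feasible solution of value $\theta$, and $t(G_i)=y_i$. ∎

## 5. Bounded denominators

In this section $\Gamma$ has a signed majority $m$. By averaging over permutations of the arguments, we may assume that $m$ is symmetric.

### 5.1. Independence of quotients

An *algebra* is a nonempty finite set $B$ with a symmetric map $m\colon B^3\to\mathbb A(B)$ satisfying (3). A map $\phi$ between algebras is a *homomorphism* if $\phi_*m(a,b,c)=m(\phi a,\phi b,\phi c)$, where $\phi_*$ denotes pushforward. A *congruence* $\alpha$ is the kernel of a surjective homomorphism, and $B/\alpha$ is the quotient algebra. We write $\alpha\le\beta$ if $\beta$ is coarser than or equal to $\alpha$.

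For an equivalence relation $\alpha$, let $\mathcal F_\alpha\subseteq\mathbb R^B$ be the space of functions constant on its classes. For $h\in\mathbb R^B$, put

$$
(m^*h)(a,b,c)=\langle h,m(a,b,c)\rangle.
$$

Then $\alpha$ is a congruence iff $m^*\mathcal F_\alpha\subseteq\mathcal F_\alpha^{\otimes3}$. Since $\mathcal F_\alpha\cap\mathcal F_\beta=\mathcal F_{\alpha\vee\beta}$, the join of two congruences is a congruence. The congruences of $B/\alpha$ correspond to the congruences $\beta\ge\alpha$ of $B$.

**LEMMA 5.1.** *For each congruence $\alpha$ of an algebra $B$, let $E_\alpha$ be a complement of $\sum_{\beta>\alpha}\mathcal F_\beta$ in $\mathcal F_\alpha$, where $\beta$ ranges over congruences. Then $\mathbb R^B=\bigoplus_\alpha E_\alpha$.*

*Proof.* By downward induction, $\mathcal F_\alpha=\sum_{\beta\ge\alpha}E_\beta$. So only directness needs proof. Suppose it fails. Choose an upward closed set $\mathcal D$ of congruences, minimal under inclusion, such that $\sum_{\alpha\in\mathcal D}E_\alpha$ is not direct. Let $\alpha_1,\dots,\alpha_r$ be its minimal elements. By the choice of $\mathcal D$, every nontrivial relation $\sum_{\alpha\in\mathcal D}h_\alpha=0$ with $h_\alpha\in E_\alpha$ has $h_{\alpha_i}\ne0$ for all $i$.

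*Step 1: $r\ge3$.* In such a relation, consider the sum of the terms with $\alpha\ge\alpha_1$. If $r=1$, it is zero. If $r=2$, it lies in $\mathcal F_{\alpha_1}\cap\mathcal F_{\alpha_2}=\mathcal F_{\alpha_1\vee\alpha_2}$. In either case $h_{\alpha_1}\in\sum_{\beta>\alpha_1}\mathcal F_\beta$, a contradiction.

*Step 2: lifting a relation.* Let $X=\bigoplus_{\alpha\in\mathcal D}E_\alpha$ be the external direct sum, and let $H\ne0$ be the kernel of the summation map $X\to\mathbb R^B$. For $\alpha\in\mathcal D$, put $X_\alpha=\bigoplus_{\beta\ge\alpha}E_\beta$. By minimality of $\mathcal D$, summation identifies $X_\alpha$ with $\mathcal F_\alpha$.

Fix a nonzero $h=(h_\alpha)\in H$. Regard $m^*h_\alpha$ as an element of $X_\alpha^{\otimes3}$, and put

$$
\Theta=\sum_{\alpha\in\mathcal D}m^*h_\alpha\in X^{\otimes3}.
$$

We view $\Theta$ as a symmetric trilinear form on $X^*$. Let $W\subseteq X^*$ be the annihilator of $H$. It is spanned by the functionals $\delta_b$, $b\in B$, which sum the components and evaluate at $b$. Since $\sum_\alpha h_\alpha=0$ as a function on $B$,

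$$
\Theta(W,W,W)=0.\tag{10}
$$

By (3), the function $a\mapsto(m^*h_\alpha)(a,b,b)$ is the constant $h_\alpha(b)$. These constants sum to zero, so

$$
\Theta(\xi,\delta_b,\delta_b)=0\qquad\text{for all }\xi\in X^*,\ b\in B.\tag{11}
$$

*Step 3: the form of $\Theta$.* Let $U_i\subseteq X^*$ consist of the functionals that vanish on all summands except $E_{\alpha_i}$. The projection $H\to E_{\alpha_i}$ is injective, so

$$
X^*=W+U_i\qquad\text{for each }i.\tag{12}
$$

A functional $u\in U_i$ annihilates $X_\alpha$ unless $\alpha=\alpha_i$. Hence $\Theta(u,\cdot,\cdot)\in X_{\alpha_i}^{\otimes2}$. In particular, $\Theta(U_i,U_j,X^*)=0$ for $i\ne j$.

The same holds for $i=j$. Say $i=1$, and let $u,u'\in U_1$ and $\xi\in X^*$. By (12), choose $v,v'\in U_2$ and $v''\in U_3$ such that $u+v$, $u'+v''$ and $\xi+v'$ lie in $W$. Expanding (10) gives

$$
0=\Theta(u+v,\,u'+v'',\,\xi+v')=\Theta(u,u',\xi),
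$$

because every other term has arguments from two different spaces $U_j$. Thus $\Theta(U,U,X^*)=0$ for $U=\sum_iU_i$.

For $u\in U$, the form $\Theta(u,\cdot,\cdot)$ is therefore determined by its values on $W\times W$. By (10), it depends only on the class of $u$ in $X^*/W=H^*$. So, for a basis $h^1,\dots,h^\ell$ of $H$, there are symmetric tensors $\rho_1,\dots,\rho_\ell\in X^{\otimes2}$ with

$$
\Theta(u,\cdot,\cdot)=\sum_k u(h^k)\,\rho_k\qquad\text{for all }u\in U.
$$

By (12), each class in $H^*$ has a representative in every $U_i$. Hence $\rho_k\in C\otimes C$, where $C=\bigcap_iX_{\alpha_i}$. Moreover, (11) gives

$$
\rho_k(\delta_b,\delta_b)=0\qquad\text{for all }b\in B.\tag{13}
$$

We claim that

$$
\Theta(\xi_1,\xi_2,\xi_3)=\sum_k\bigl(\xi_1(h^k)\rho_k(\xi_2,\xi_3)+\xi_2(h^k)\rho_k(\xi_1,\xi_3)+\xi_3(h^k)\rho_k(\xi_1,\xi_2)\bigr).\tag{14}
$$

Both sides vanish on $W^3$. They agree when an argument lies in $U_1$, since $U_1$ annihilates $C$. So (14) follows from (12).

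*Step 4: restriction to the diagonal.* An element of $X_{\alpha_i}^{\otimes3}$ is a function on $B^3$. Its restriction to the diagonal lies in $\mathcal F_{\alpha_i}$, which we identify with $X_{\alpha_i}$. The resulting maps agree on the intersections

$$
X_{\alpha_i}^{\otimes3}\cap X_{\alpha_j}^{\otimes3}=X_{\alpha_i\vee\alpha_j}^{\otimes3}.
$$

All these spaces are sums of blocks $E_\alpha\otimes E_\beta\otimes E_\gamma$. The maps therefore combine into one linear map

$$
\operatorname{diag}\colon\sum_iX_{\alpha_i}^{\otimes3}\to X.
$$

Since $m(b,b,b)=b$, we have $\operatorname{diag}\Theta=h$. On the other hand, every component $g$ of $h^k$ lies in some $X_{\alpha_i}$, and $\operatorname{diag}(g\otimes\rho_k)$ is the function $b\mapsto g(b)\rho_k(\delta_b,\delta_b)$. This is zero by (13), and the same holds with the tensor factors permuted. So (14) gives $h=0$, a contradiction. ∎

### 5.2. Constructing operations

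For an algebra $A$, let $E(A)\subseteq\mathbb R^A$ be the orthogonal complement, in the standard inner product, of the sum of the $\mathcal F_\alpha$ over all congruences other than equality. Isomorphisms of algebras preserve these spaces.

For $p\in\mathbb A(B)$ and a congruence $\alpha$ of $B$, let $\xi_\alpha(p)$ be the orthogonal projection onto $E(B/\alpha)$ of the pushforward of $p$. Lemma 5.1 applies with $E_\alpha$ the pullback of $E(B/\alpha)$. The one-class congruence accounts for the equation $\sum_bp(b)=1$. Hence

$$
p\mapsto(\xi_\alpha(p))_\alpha\quad\text{is an affine bijection}\quad\mathbb A(B)\to\prod_\alpha E(B/\alpha),\tag{15}
$$

where, from now on, $\alpha$ ranges over congruences with at least two classes.

Let $\psi$ be a family of continuous maps $\psi_A\colon E(A)\to E(A)$, one for each algebra $A$, that commutes with isomorphisms. By (15), it defines continuous maps $\Psi_B\colon\mathbb A(B)\to\mathbb A(B)$ through

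$$
\xi_\alpha(\Psi_B(p))=\psi_{B/\alpha}(\xi_\alpha(p)).
$$

For every surjective homomorphism $\phi\colon R\to B$,

$$
\phi_*\Psi_R=\Psi_B\,\phi_*.\tag{16}
$$

Indeed, each congruence of $B$ pulls back to a congruence of $R$ with an isomorphic quotient, so both sides have the same coordinates (15).

By Lemma 3.2(b), each set $B_a\subseteq D$ is an algebra under $m$.

**LEMMA 5.2.** *For $a\in D^n$, let $\bar a=\frac1n\sum_ja_j\in\Delta(B_a)$. The operation $F_{\psi,n}(a)=\Psi_{B_a}(\bar a)$ belongs to $\operatorname{aff}M_n$.*

*Proof.* Consider a constraint $c=(f,a^1,\dots,a^n)$ of $T_n$. We make $R_c$ an algebra. To three distinct tuples we assign, symmetrically, an element of $\mathbb A(R_c)$ whose marginals are given by $m$. It exists by Lemma 3.2(b). To other triples we assign the repeated tuple. The coordinate maps $R_c\to B_{s_c(i)}$ are then surjective homomorphisms.

Let $p\in\Delta(R_c)$ be the average of $a^1,\dots,a^n$. Its $i$th marginal is $\overline{s_c(i)}$. By (16), the $i$th marginal of $\Psi_{R_c}(p)\in\mathbb A(R_c)$ is $F_{\psi,n}(s_c(i))$. Now apply Lemma 3.2(c). ∎

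For $p\in\mathbb A(D)$, define the affine subspace

$$
V_n(p)=\{F(p,\dots,p)\mid F\in\operatorname{aff}M_n\}.
$$

It contains $p$. Adding a dummy argument shows that $V_n(p)\subseteq V_{n+1}(p)$.

**LEMMA 5.3.** *There are an integer $n$ and a finite family $\mathcal L$ of affine subspaces such that every $p\in\Delta(D)$ satisfies $p\in L\subseteq V_n(p)$ for some $L\in\mathcal L$.*

*Proof.* For each $k$, the sets $\{p\in\mathbb A(D)\mid\dim V_n(p)\le k\}$ are algebraic and decrease with $n$, so they stabilize. Hence there is one $n$ such that $V_{n'}(p)\subseteq V_n(p)$ for all $n'$ and all $p$.

Fix $p\in\Delta(D)$. Let $B=B_a$ for a tuple $a$ whose set of entries is $\operatorname{supp}p$. This is well defined by Lemma 3.2(a). Let $L$ consist of those $q\in\mathbb A(B)$ that satisfy

$$
g\,\xi_\alpha(p)=\xi_\beta(p)\implies g\,\xi_\alpha(q)=\xi_\beta(q)\tag{17}
$$

for all $\alpha,\beta$ and all isomorphisms $g\colon B/\alpha\to B/\beta$. Then $p\in L$. There are finitely many choices of $B$ and of the equations imposed, so only finitely many spaces $L$ arise.

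Let $q\in L$. For an algebra $A$, prescribe $\psi_A(g\xi_\alpha(p))=g\xi_\alpha(q)$ for all $\alpha$ and all isomorphisms $g\colon B/\alpha\to A$. By (17), this is a well-defined equivariant map on a finite subset of $E(A)$. For one $A$ in each isomorphism class, extend it continuously and average over $\operatorname{Aut}A$. Then transport it to the rest of the class. The resulting family has $\Psi_B(p)=q$.

The point $F_{\psi,n'}(p,\dots,p)$ is the expectation of $\Psi_{B_a}(\bar a)$, where $a$ consists of $n'$ independent samples from $p$. As $n'\to\infty$, we have $\bar a\to p$ in probability, and $B_a=B$ with probability tending to one. The values $\Psi_{B_a}(\bar a)$ are uniformly bounded, since there are finitely many sets $B_a$ and each $\Delta(B_a)$ is compact. Hence $F_{\psi,n'}(p,\dots,p)\to q$. By Lemma 5.2 these points lie in the closed set $V_n(p)$, and so does $q$. ∎

### 5.3. Fixed points

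*Proof of Theorem 2.5.* Take $n$ from Lemma 5.3 and put $d=\dim M_n$. Consider the semialgebraic set

$$
\mathcal I=\{(F,p)\in\operatorname{aff}M_n\times\Delta(D)\mid F(p,\dots,p)=p\}.
$$

By Lemma 5.3, the points $p\in\Delta(D)$ with $\dim V_n(p)=k$ lie in finitely many affine subspaces of dimension at most $k$. The fiber of $\mathcal I$ over such a point is an affine space of dimension $d-k$. The dimension formula for semialgebraic fibers, a consequence of semialgebraic triviality [5, Theorem 9.3.2], gives $\dim\mathcal I\le d$.

By the same formula, the operations $F$ with an infinite fiber form a set of dimension less than $d$. So some $F\in M_n$ has a finite set

$$
\Sigma=\{p\in\Delta(D)\mid F(p,\dots,p)=p\}.
$$

For any feasible instance $J$, the continuous map $x\mapsto F(x,\dots,x)$ sends the nonempty polytope $\operatorname{Opt}(J)$ into itself. By Brouwer's theorem it has a fixed point, and all components $x_v$ of that point lie in $\Sigma$. ∎

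## 6. Two labels

For two labels, both alternatives can be made explicit.

**THEOREM 6.1.** *Let $\Gamma$ be a reduced language on $\{0,1\}$. Either every feasible instance has an optimal solution with all $x_v$ half-integral, or $\Gamma$ is weakly universal with each input variable recovered as a single variable of the relaxation.*

*Proof.* Identify a distribution with its probability of label $1$. Suppose some $G\in M_2$ has $G(0,1)+G(1,0)\ne1$. Then $G(p,p)-p$ is a nonzero multiple of $p(1-p)$, and Brouwer's theorem gives an optimal solution with integral $x$.

Otherwise, put $s_F=F(1,0,0)+F(0,1,0)+F(0,0,1)$ for $F\in M_3$. Applying the assumption to the binary minors of $F$ shows that its values on the three triples with two ones sum to $3-s_F$. Therefore

$$
F(p,p,p)-p=(s_F-1)\,p(1-p)(1-2p).
$$

If $s_F\ne1$ for some $F$, Brouwer's theorem gives a half-integral $x$. If $s_F=1$ for all $F$, then $t(G)=G(1,0)$ satisfies the conclusion of Theorem 4.1, and section 4.2 applies. ∎

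## 7. Comments

### 7.1. Examples

All three cases occur. The relation $y_1+y_2+y_3=1$ together with the constant $1$ is in case 1. The relation $y_1+y_2+y_3\ge1$ together with the constant $1$ and the cost $y$ is in case 2. It is weakly universal by [19, section 4.1], while the all-ones labeling is always feasible.

For case 3, let $F(a,b,c)$ be the uniform distribution on the *set* $\{a,b,c\}$. It maps triples of tuples into the convex hull for every unary relation, every graph of a permutation, disequality, and every Boolean clause. For disequality, a label of probability $1$ at one end has probability $0$ at the other, and all remaining probabilities are at most $\frac12$. For a clause, either some literal is true in all three tuples or at least two literals get value $\frac12$.

Hence $\pi_1+\pi_2+\pi_3-2F$ is a signed majority for the crisp languages of 3-satisfiability, list coloring, and unique label cover, with constants included. The first two are NP-hard (given at least three colors), so the classification differs from that by computational complexity of the discrete problem.

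### 7.2. Repeated variables

Universality does not rely on scopes that repeat a variable. Let $\ell$ be the largest arity. Replace each variable $v$ by copies $(v,j)$, $j\in\mathbb Z_\ell$, and each scope $(v_1,\dots,v_r)$ by the $\ell$ scopes $((v_1,j+1),\dots,(v_r,j+r))$. Solutions of the original instance lift to the new one, and solutions of the new one average to solutions of the original. The objective is multiplied by $\ell$, and averaging is a local map.

### 7.3. Vertices

Add to a crisp language the unary costs that indicate the individual labels. Up to a constant, every rational linear objective in $x$ can then be expressed. Theorem 2.6 shows that either all vertices of the feasible polytopes, projected to $x$, have bounded denominators, or linear optimization over these polytopes is as hard as any linear program. Thus, for basic relaxations of finite languages, the restriction on vertices noted in [19, section 7.2] is the only obstacle to universality.

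### 7.4. What remains open

Case 3 excludes reductions through local maps. It does not exclude arbitrary nearly linear-time reductions, since LP itself might be solvable in nearly linear time. We also do not prove a faster algorithm for optimization in case 3. Corollary 2.9 concerns feasibility only.

Our bound $N$ is not explicit, and in general it cannot depend on $|D|$ alone. The relation "exactly one of $k$" without constants condenses to a single label, yet it forces the value $1/k$ when applied to one repeated variable. For reduced languages, we do not know whether the denominators of the $x_v$ can be bounded in terms of $|D|$. Theorem 6.1 shows that they can when $|D|=2$.
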